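# The Minimax Regret of Channel and Rate Selection under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each of $T$ packets, a transmitter picks one of $C$ channels and one of $K$ rates, and learns only whether the packet was received. Algorithms whose asymptotic regret does not grow with $K$ are known under the empirical assumption that the throughput is unimodal in the rate. We replace this assumption by the propagation model itself. Each channel is a Rayleigh fading channel with arbitrary and unknown correlations across antennas, subcarriers and symbols, generated by at most $d$ independent fading coefficients. We show that unimodality can fail, even with one antenna and $d=2$. We then prove that the minimax regret is, up to logarithmic factors,
$$\sqrt{CT\,\min\{K,\ \sqrt d,\ (T/C)^{1/5}\}}.$$
With a bounded number of paths and antennas, choosing the rate therefore adds only logarithmic factors to the cost of choosing the channel, whatever the SNR and the numbers of rates and subcarriers. When $d$ and $K$ are unrestricted, the regret is of order $C^{2/5}T^{3/5}$.

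## I. Introduction

A cognitive radio may have access to many channels, each usable at many rates. Channel measurements are often unreliable or unavailable, so the transmitter has to find the best (channel, rate) pair from acknowledgements alone. If the $CK$ pairs are treated as unrelated arms of a bandit, the cost of learning grows with the number of rates $K$.

Combes and Proutiere [1] asked whether the inherent properties of the throughput remove this dependence. They assumed that the throughput is unimodal in the rate on each channel, or unimodal on a graph of pairs. Under these assumptions, they designed algorithms whose asymptotic regret does not scale with $K$. The assumptions were motivated by measurements and by simulations of multipath Rayleigh fading.

Two questions remain. Does fading actually produce the assumed structure? And how much does learning cost over a finite horizon, if we assume nothing but the fading model?

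We answer both questions for the outage model of Rayleigh fading, with arbitrary correlations. The relevant parameter is the *diversity* $d$, the number of independent fading coefficients seen by a packet. The problem is as hard as an unstructured one in which each channel has
$$\kappa=\min\{K,\ \sqrt d,\ (T/C)^{1/5}\}\tag{1}$$
rates. We call $\kappa$ the effective number of rates.

*Contributions.*

- We show that the throughput of a single-antenna OFDM channel of diversity 2 need not be unimodal. We give two properties that every Rayleigh channel has, uniformly in the SNR.
- We prove that every algorithm has worst-case regret at least $\sqrt{C\kappa T}$, up to logarithmic factors. The proof builds Rayleigh channels whose throughput is flat over a range of rates, except for one narrow bump.
- We give an algorithm that attains this bound up to logarithmic factors. It needs no information on the channels other than an upper bound on $d$.

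*Paper organization.* Section II discusses related work. Section III presents the model and its structural properties, and Section IV states the main theorem. Sections V and VI give the lower bound and the algorithm. Proofs are in the appendix.

## II. Related work

Rate adaptation has been treated as a unimodal bandit in [1], [2], and as a bandit with monotone success probabilities in [3]. Réveillard and Combes [4] obtain asymptotic optimality when a bound on the number of modes is known. These papers focus on the coefficient of $\log T$ for a fixed instance. For a continuum of arms, [5] obtains regret $O(\sqrt{T\log T})$ under unimodality and a power-law condition around the peak. Unimodality alone does not remove the worst-case dependence on the number of arms; see [6] for best-arm identification. Our bounds are uniform over instances and hold at every horizon.

On one channel, our problem is posted pricing, with the rate as price and the mutual information as the buyer's value. Kleinberg and Leighton [7] showed that the worst-case regret has order $T^{2/3}$. We borrow their idea of hiding a bump in a flat revenue curve. For regular value distributions the order is $\sqrt T$ [8]. Wang, Chen and Simchi-Levi [9] obtain $T^{(k+1)/(2k+1)}$ for revenue curves with $k$ bounded derivatives, by combining local polynomials with linear bandits. We use the same combination. Their theorem does not apply here, since Rayleigh throughput curves can be arbitrarily steep. The lower bounds of [7], [9] do not apply either, since they are free to choose the law of the value.

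Conti et al. [10] studied the log-concavity of error probabilities in the SNR in dB. We need log-concavity of the outage probability in the rate. This follows quickly from a theorem of Berndtsson [11], by the argument that Berman and Berndtsson [12] use for volumes of sublevel sets. Our lower bound uses bidiagonal channel matrices. The appearance of a maximum in their high-SNR capacity is familiar from the work of Levy et al. [13].

To our knowledge, the minimax regret over Rayleigh fading channels, and its dependence on diversity, had not been determined.

## III. Models

We consider one link with channels $c\in\{1,\dots,C\}$ and a known finite set of rates $\mathcal R\subset(0,1]$. In each slot the transmitter selects a pair $(c,r)$ and observes whether the packet is received. It earns $r$ if so, and $0$ otherwise. This is the slotted system of [1, Sec. IV].

### A. Channel models

Let $g$ be a standard complex Gaussian vector in $\mathbb C^d$. A *Rayleigh channel of diversity at most $d$* is given by a finite sum
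$$X(g)=\sum_j w_j\log\det\big(I+H_j(g)H_j(g)^*\big),\tag{2}$$
where $w_j>0$ and each $H_j$ is a complex-linear map from $\mathbb C^d$ to matrices of some size.

The index $j$ runs over the subcarriers and time blocks occupied by a packet, and $X$ is the mutual information available to that packet. Any jointly Gaussian, circularly symmetric family of gains can be written in this way, with $d$ the rank of its covariance matrix. For example, an OFDM channel with $p$ static paths and $n_t\times n_r$ antennas has $d\le p\,n_tn_r$.

A packet sent at rate $r$ is received if and only if $X\ge r$. The vector $g$ is drawn afresh in each slot. The outage probability and the throughput are
$$F(r)=\mathbb P[X<r],\qquad \mu(r)=r(1-F(r)).$$
Each channel $c$ has its own unknown weights and matrices, and we write $F_c$ and $\mu_c$ when needed. Multiplying all weights and rates by a constant only changes the unit of rate.

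### B. Structural properties

We first observe that the assumption of [1] is not a consequence of the fading model.

**Proposition 1.** *There is a Rayleigh channel of diversity at most 2, with all $H_j$ scalar, and rates $r_1<r_2<r_3$ such that $\mu(r_2)<\min\{\mu(r_1),\mu(r_3)\}$.*

The dip in our example is very small, so the proposition does not conflict with the measurements in [1]. It does show that guarantees for the whole model need another basis.

The main difficulty is steepness: at high SNR, $F$ may rise from nearly 0 to nearly 1 over an arbitrarily short interval. We show that $F$ becomes regular when rates are measured on a logarithmic scale from a point where losses have begun to occur.

Fix $T\ge2$. A rate $r_0>0$ is an *anchor* if $F(r_0)\ge T^{-3}$. Given an anchor, an *$n$-cell* is an interval $[y,\ y+(y-r_0)/n]$ with $y>r_0$.

**Proposition 2 (any diversity).** *If $r'\le r\le r''\le1$ lie in the same $n$-cell, then*
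$$\mu(r)\le\max\{\mu(r'),\mu(r'')\}+\frac{(1+3\log T)^2}{4n^2}.$$

**Proposition 3 (bounded diversity).** *Suppose that the diversity is at most $d\le T$, and that $n\ge250\sqrt d\log T$. On each $n$-cell, $F$ is uniformly within $T^{-3}$ of a polynomial of degree less than $q=\lceil\log_2(4T^3)\rceil$.*

Neither statement depends on the SNR, the number of subcarriers or the sizes of the matrices.

## IV. Objectives and main result

Let $\mu^\star=\max_{c,\,r\in\mathcal R}\mu_c(r)$. An algorithm $\pi$ that selects $(c_t,r_t)$ in slot $t$ has regret
$$R^\pi(T)=T\mu^\star-\mathbb E\sum_{t=1}^T\mu_{c_t}(r_t).$$
Algorithms may be randomized, and know $C$, $\mathcal R$, $d$ and $T$. The minimax regret is
$$R^\star(C,K,d,T)=\sup_{|\mathcal R|\le K}\ \inf_\pi\ \sup\ R^\pi(T),$$
where the inner supremum is over all choices of $C$ Rayleigh channels of diversity at most $d$.

**Theorem 1.** *There are absolute constants $A_1,A_2>0$ such that, for all integers $K,d\ge1$ and $T\ge C\ge2$, with $\kappa$ as in (1),*
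$$A_1\frac{\sqrt{C\kappa T}}{\log^4T}\ \le\ R^\star(C,K,d,T)\ \le\ A_2\sqrt{C\kappa T}\,\log^2T.$$

The regret thus grows like $\sqrt K$ only until $K$ reaches $\min\{\sqrt d,(T/C)^{1/5}\}$. Beyond that point, its order is
$$\min\{d^{1/4}\sqrt{CT},\ C^{2/5}T^{3/5}\}.$$
The exponent $3/5$ lies strictly between the exponent $1/2$ of regular laws and the exponent $2/3$ of arbitrary laws.

## V. Regret lower bounds

**Theorem 2.** *There are absolute constants $L_0,A>0$ with the following property. Let $C\ge1$, let $N$ be an integer with $2\le N\le(T/C)^{1/5}$, and put $L=\lceil L_0\log T\rceil$. There is a set of $N$ rates such that every algorithm satisfies*
$$R^\pi(T)\ge A\,L^{-3}\sqrt{CNT}$$
*on some choice of $C$ Rayleigh channels of diversity at most $512L^2N^2$.*

To deduce the lower bound of Theorem 1, take $N=\lfloor\kappa/(23L)\rfloor$. Then $N\le K$ and $512L^2N^2\le d$. If $N\ge2$, Theorem 2 gives regret of order $\sqrt{C\kappa T}/L^{7/2}$.

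If $N<2$, then $\kappa<46L$, and we use the single rate 1. The channels $X=\log(1+\rho|g_1|^2)$, $\rho>0$, realize every success probability in $(0,1)$. The classical $\Omega(\sqrt{CT})$ bound for $C$ Bernoulli arms [14] then suffices.

The difficulty in Theorem 2 is that terms can be added to (2) but not subtracted. An $m\times m$ bidiagonal block creates a corner of width about $m^{-1/2}$ in $X$. It needs an SNR of about $\sqrt m$ dB to do so, and this adds a constant to $X$. If every rate had its own sharp block, the total constant would push the best rates into a range where losses are too rare to matter.

We therefore build the flat part of the throughput from small blocks. Around the one rate that carries the bump, we exchange them for larger and larger blocks on shorter and shorter intervals. An identity for the Gamma function shows that these exchanges preserve flatness.

## VI. Algorithms

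We use one known result as a subroutine.

**Phased elimination** [15, Prop. 5.1]. *Consider $k$ arms with rewards in $[0,1]$ and known feature vectors spanning a space of dimension $p$. If the mean rewards are uniformly within $\epsilon$ of a linear function of the features, phased elimination has regret $O\big(\sqrt{pT\log(kT)}+\epsilon T\sqrt p\log T\big)$.*

Unstructured bandits are the case where each arm has its own coordinate. When $\kappa=K$, running this algorithm on all pairs proves the upper bound of Theorem 1.

For the other two cases, we propose Anchored Rate Sampling (ARS). It first finds an anchor on each channel, and then applies Proposition 2 or 3. Version P (polynomials) uses $n=\lceil250\sqrt d\log T\rceil$. Version E (endpoints) uses $n=\lceil(T/C)^{1/5}\rceil$ and does not need to know $d$.

---

**Algorithm 1: ARS** (stopped after $T$ slots)

1. *Thinning.* In each interval $((i-1)/T,\,i/T]$, keep only the smallest available rate.
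2. *Anchors.* To test a pair, send $n_0=\lceil\sqrt{T/C}\rceil$ packets with it. The pair passes if none is lost. On each channel, run a bisection over the rates, between a fictitious lowest rate that passes and a fictitious highest rate that fails. It ends with consecutive rates $r_c^-<r_c^+$, of which the first passed and the second failed.
3. *Cells.* Each of $(c,r_c^-)$ and $(c,r_c^+)$ that is not fictitious becomes an arm with its own coordinate. Group the higher rates of channel $c$ into the cells
$$\big[r_c^++(1+1/n)^i/T,\ \ r_c^++(1+1/n)^{i+1}/T\big),\qquad i\ge0.$$
   - Version P: every rate $r$ in a cell is an arm. Its features are $(1,r,\dots,r^q)$, in coordinates reserved for that channel and cell.
   - Version E: only the smallest and largest rates of each cell are arms, each with its own coordinate.
4. *Learning.* Run phased elimination on these arms.

---

**Theorem 3.** *Let $T\ge\max\{C,2\}$, and let $\mathcal R\subset(0,1]$ be any finite set.*

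*(i) On Rayleigh channels of diversity at most $d\le T$, version P has regret $O(d^{1/4}\sqrt{CT}\log^2T)$.*

*(ii) On arbitrary Rayleigh channels, version E has regret $O(C^{2/5}T^{3/5}\log^2T)$.*

Part (i) covers the case $\kappa=\sqrt d$, and part (ii) the case $\kappa=(T/C)^{1/5}$. This completes the derivation of Theorem 1.

## VII. Conclusion

Rayleigh fading does not guarantee a unimodal throughput, but it does bound the cost of learning independently of the number of rates. We have determined that cost up to logarithmic factors, for all values of $C\ge2$, $K$, $d$ and $T\ge C$.

The results concern stationary channels and the outage model. They do not cover line-of-sight components or the error curves of particular codes. The channels in the lower bound use large matrices and very high SNRs. Our upper bounds apply to single-antenna OFDM and to channels of bounded SNR, but we do not know whether the dependence on $d$ can be improved on these subclasses.

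## Appendix

Throughout, $\vartheta$ is a uniform angle. For $x\ge0$, $z\in\mathbb C$, $\varrho>0$ and $0<\alpha\le1/2$, we use
$$\log(1+x^2)\le\frac2\alpha x^\alpha,\qquad \mathbb E|z-\varrho e^{i\vartheta}|^{-\alpha}\le2\varrho^{-\alpha},\tag{3}$$
and Jensen's formula
$$\mathbb E\log|z-\varrho e^{i\vartheta}|^2=\log\max\{|z|^2,\varrho^2\}.\tag{4}$$
The second bound in (3) follows from $|z-\varrho e^{i\vartheta}|\ge\varrho|\sin(\vartheta-\arg z)|$.

By the Cauchy–Binet formula,
$$\det\big(I+H_j(g)H_j(g)^*\big)=\sum_k|P_{jk}(g)|^2,\tag{5}$$
where the $P_{jk}$ are the minors of $H_j$, including the empty minor 1. Each $P_{jk}$ is a homogeneous polynomial, whose degree we denote by $n_{jk}$.

### Proof of Proposition 1

Let $w=10^{-4}$, let $\beta>0$ be fixed later, and let $\eta\to0$. Put $U=|g_1|^2/\eta$, $E=|g_2|^2$ and $\rho=e^{\beta/(\eta w)}$. Consider
$$X_\eta=|g_1|^2+\eta w\,\mathbb E_\vartheta\log\big(1+\rho|\eta^{-1/2}g_1+e^{i\vartheta}g_2|^2\big).$$
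With $Y=U+w\log\max\{U,E\}$, (3) and (4) give
$$0\le X_\eta-\beta-\eta Y\le8\eta w(\rho E)^{-1/4}.$$
The variable $X_\eta$ is a pointwise limit of sums (2) with scalar $H_j$: use Riemann sums, and $M\log(1+|g_1|^2/M)\to|g_1|^2$. Also $\mathbb P[E<\eta^2]\le\eta^2$. Hence there are such channels with $X=\beta+\eta Y+o(\eta)$ outside an event of probability $o(\eta)$.

The density of $U$ is $\eta e^{-\eta u}$. Let $v>0$ solve $v+w\log v=x$. Conditioning on $E$ gives
$$\frac{\mathbb P[Y<x]}{\eta}\ \longrightarrow\ Q(x):=v(1-e^{-v})+\int_v^{e^{x/w}}(x-w\log y)e^{-y}dy.$$
The function $Q$ is smooth and strictly increasing, and
$$1-Q'(x)=\frac{w(1-e^{-v})}{v+w}+\exp(-ve^{v/w}).$$
This is less than $0.91\cdot10^{-4}$ at $v=10^{-3}$, and more than $0.98\cdot10^{-4}$ at $v=10^{-2}$. So $Q$ is not convex.

Choose $x_1<x_2<x_3$ with $Q(x_2)$ strictly above the chord, and let $1/\beta$ be the slope of the chord. Then
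$$\mu(\beta+\eta x_i)=\beta+\eta\,(x_i-\beta Q(x_i))+o(\eta).$$
The coefficient of $\eta$ is the same for $i=1,3$, and strictly smaller for $i=2$. ∎

### Proof of Proposition 2

We use the following result [11, Theorem 1.1].

*Let $\Omega\subset\mathbb C\times\mathbb C^d$ be a pseudoconvex domain, and let $\phi$ be plurisubharmonic on $\Omega$. Let $K_t$ be the Bergman kernel of the slice $\Omega_t$ for the weight $e^{-\phi(t,\cdot)}$. Then $\log K_t(z,z)$ is plurisubharmonic on $\Omega$, or identically $-\infty$.*

By (5), $X$ is plurisubharmonic, so $\Omega=\{(t,z):X(z)<\operatorname{Re}t\}$ is pseudoconvex. We have $X(\lambda z)\le X(z)$ for $|\lambda|\le1$. Thus, for $\operatorname{Re}t>0$, the slice $\Omega_t$ is a union of discs centred at 0. In particular $\Omega$ is connected.

Take $\phi=|z|^2$. By the sub-mean value inequality on these discs, the constant 1 has the least norm among holomorphic functions equal to 1 at the origin. Hence $K_t(0,0)=1/(\pi^dF(\operatorname{Re}t))$. A subharmonic function of $\operatorname{Re}t$ alone is convex, so $\log F$ is concave on $(0,\infty)$.

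It follows that $\ell(r)=rF(r)=r-\mu(r)$ is log-concave. For $x,y>0$ and $\lambda\in[0,1]$,
$$(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda\le(\sqrt x-\sqrt y)^2.$$
Indeed, the left side is nonnegative, and its values at $\lambda$ and $1-\lambda$ add up to at most $x+y-2\sqrt{xy}$. Writing $r=(1-\lambda)r'+\lambda r''$, we obtain
$$\mu(r)\le(1-\lambda)\mu(r')+\lambda\mu(r'')+\big(\sqrt{\ell(r'')}-\sqrt{\ell(r')}\big)^2.$$
Since $\ell(r'')\le1$, the last term is at most $\frac14\log^2(\ell(r'')/\ell(r'))$.

Finally, $\log(r''/r')\le1/n$, and concavity gives
$$\log\frac{F(r'')}{F(r')}\le\frac{r''-r'}{r'-r_0}\log\frac{F(r')}{F(r_0)}\le\frac{3\log T}{n}.\qquad∎$$

### Proof of Proposition 3

The fluctuation of $|g|$ smooths $F$, provided that $X$ is sensitive enough to $|g|$. The next lemma shows that this holds at every point of moderate norm whose rate is well above an anchor. For $v\in\mathbb C^d$, let $\sigma(v)$ be the derivative of $t\mapsto X(e^{t/2}v)$ at $t=0$.

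**Lemma 1.** *If $X(v)>r_0>0$, then*
$$F(r_0)\le3|v|\exp\Big(-\frac{X(v)-r_0}{2\sigma(v)}\Big).$$

**Proof.** Let $\pi_{jk}=|P_{jk}(v)|^2/\sum_{k'}|P_{jk'}(v)|^2$. By (5), $\sigma(v)=\sum_{j,k}w_j\pi_{jk}n_{jk}$, which is positive. Concavity of the logarithm gives
$$\frac{X(v)-X(g)}{2\sigma(v)}\le\sum_{j,k:\ \pi_{jk}n_{jk}>0}\frac{w_j\pi_{jk}n_{jk}}{\sigma(v)}\,\log\Big|\frac{P_{jk}(v)}{P_{jk}(g)}\Big|^{1/n_{jk}}.\tag{6}$$
The coefficients on the right sum to 1.

Write $g=zv/|v|+g^\perp$, where $z$ is a standard complex Gaussian independent of $g^\perp$. If $P$ is homogeneous of degree $m\ge1$ and $P(v)\ne0$, then
$$P(g)=|v|^{-m}P(v)\prod_{l=1}^m(z-z_l),$$
with roots depending only on $g^\perp$. The density of $z$ is at most $1/\pi$, so $\mathbb E|z-z_0|^{-1}\le3$ for every $z_0$. The inequality between arithmetic and geometric means yields $\mathbb E|P(v)/P(g)|^{1/m}\le3|v|$.

By convexity, the exponential of the left side of (6) has mean at most $3|v|$. Markov's inequality concludes. ∎

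Write $g=e^{t/2}\omega$ with $|\omega|=1$. The variable $t$ is independent of $\omega$. Its distribution function $G$ is entire, with $G'(t)=\exp(td-e^t)/\Gamma(d)$. Integrating $|G'|$ along a horizontal line gives
$$|G(t)|\le(\cos\operatorname{Im}t)^{-d}\le2\qquad\text{for }|\operatorname{Im}t|\le\varrho:=\frac1{4\sqrt d}.\tag{7}$$

For fixed $\omega$, the function $\varphi(t)=X(e^{t/2}\omega)$ is a positive combination of terms $\log(1+\lambda e^t)$ with $\lambda>0$. Let $\tau_\omega$ be its inverse, with $\tau_\omega=+\infty$ if $\varphi\equiv0$. Then $F(r)=\mathbb E_\omega G(\tau_\omega(r))$.

Let $y$ be the left end of the cell, and put $t_0=\tau_\omega(y)$. We approximate $G\circ\tau_\omega$ on the cell in two cases.

*Case 1: $t_0\ge4\log T$.* We have $\mathbb P[|g|^2\ge T^4]\le d/T^4\le T^{-3}$. So $G\circ\tau_\omega$ is within $T^{-3}$ of the constant 1 on the cell.

*Case 2: $t_0<4\log T$.* Apply Lemma 1 to $v=e^{t_0/2}\omega$, which satisfies $|v|\le T^2$ and $X(v)=y$. Since $F(r_0)\ge T^{-3}$,
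$$\sigma:=\varphi'(t_0)\ge\frac{y-r_0}{2\log(3T^5)}\ge\frac{y-r_0}{14\log T}.$$
When $t_0$ is replaced by $t_0+z$, each term of $\varphi'$ is multiplied by $1/(p+(1-p)e^{-z})$ for some $p\in[0,1]$. Hence $|\varphi'(t_0+z)-\sigma|\le\sigma/2$ for complex $|z|\le1/4$.

By Rouché's theorem, whenever $|r-y|<\sigma\varrho/2$, the equation $\varphi(t_0+z)=r$ has exactly one root with $|z|<\varrho$. Together with (7), this shows that $G\circ\tau_\omega$ extends holomorphically, with modulus at most 2, to the disc of centre $y$ and radius $(y-r_0)/(112\sqrt d\log T)$.

The length of the cell is less than half this radius. By Cauchy's estimates, the first $q$ terms of the Taylor series at $y$ have error at most $4\cdot2^{-q}\le T^{-3}$ on the cell.

The coefficients of these polynomials are bounded uniformly in $\omega$. Averaging over $\omega$ proves the proposition. ∎

### Proof of Theorem 2

Choose $\delta=2^{-J}$ with $1/(8N)<\delta\le1/(4N)$, and set
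$$m_j=8L^24^j\quad(0\le j\le J),\qquad D=m_J,\qquad d=D+1,$$
$$\eta=\frac{\eta_0}{L^3},\qquad a=100\eta,\qquad h=\frac{\eta}{3072}\sqrt{\frac{CN}T}.$$
Here $\eta_0$ is a small absolute constant, and $L_0$ is then taken large enough. The constants in $O(\cdot)$ depend on neither. Since $N^5\le T/C$, we have
$$h\le\frac{\eta\delta^2}{48},\qquad J\le L,\qquad d\le512L^2N^2\le e^L,\qquad e^{-L/2}\le\min\{\eta^2,h,1/T\}.$$

Write $g=(g_0,g')\in\mathbb C\times\mathbb C^D$, and define
$$s=\frac{D|g_0|^2}{|g'|^2},\qquad u=\log\frac s\eta,\qquad W=\log|g|^2-\mathbb E\log|g|^2.$$
The variables $s$ and $W$ are independent, and $\mathbb P[s>x]=(1+x/D)^{-D}$.

We work with rates close to 1, and halve all rates and weights at the end.

#### Step 1: a family of smoothed corners

Let $\xi$ be uniform on the sphere of $\mathbb C^D$ of radius $\varrho_D$, where $\varrho_D$ is chosen so that $\mathbb E\log|\xi_1|=0$. For $1\le m\le D$, put
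$$Z_m=\frac1m\sum_{i\le m}\log|\xi_i|^2,\qquad k_m(x)=\mathbb E\max\{x,Z_m\}=\mathbb E(x-Z_m)_+.$$

**Lemma 2.**

*(i) We have $\operatorname{Var}Z_m\le2/m$, and $\mathbb Ee^{\lambda Z_m}\le e^{2\lambda^2/m}$ for $|\lambda|\le m/2$. Consequently $\mathbb P[|Z_m|\ge x]\le2e^{-mx^2/8}$ for $0\le x\le2$. The same bounds hold for $W$, with $d$ in place of $m$.*

*(ii) If $4m\le D$, then $Z_m$ has the law of $Z_{4m}+V$, where $V$ is independent of $Z_{4m}$, centred, and of variance at most $2/m$.*

**Proof.** Let $\gamma$ be Euler's constant. The variable $\frac1m\sum_{i\le m}(\log|g'_i|^2+\gamma)$ has variance $\pi^2/(6m)$ and moment generating function $e^{\gamma\lambda}\Gamma(1+\lambda/m)^m$. In polar coordinates, it is the sum of $Z_m$ and an independent centred variable that does not depend on $m$. Similarly, $\frac1d\sum_{i=0}^D(\log|g_i|^2+\gamma)$ is the sum of $W$ and an independent centred variable.

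For $|x|\le1/2$,
$$\gamma x+\log\Gamma(1+x)=\sum_{k\ge2}\zeta(k)\frac{(-x)^k}k\le2x^2.$$
Jensen's inequality and the Chernoff bound give (i).

For (ii), use the identity $\mathbb E|2\cos\vartheta|^x=\Gamma(1+x)/\Gamma(1+x/2)^2$. It gives
$$\frac{\mathbb Ee^{\lambda Z_m}}{\mathbb Ee^{\lambda Z_{2m}}}=\big(\mathbb E|2\cos\vartheta|^{\lambda/m}\big)^m.$$
The right side is the moment generating function of an average of $m$ independent copies of $\log|2\cos\vartheta|$. Apply this twice. The resulting $V$ is centred, and $\operatorname{Var}V\le\operatorname{Var}Z_m$. ∎

#### Step 2: realizing the corners by channels

Let $\Pi$ be the $m\times m$ cyclic shift, with $\Pi_{i,i-1}=1$ and indices modulo $m$.

**Lemma 3.** *Let $2\le m\le D$, $z\in\mathbb C$, $\rho>0$ and $B=zI-\operatorname{diag}(\xi_1,\dots,\xi_m)\Pi$. Then, with $k_m(-\infty)=0$,*
$$0\le\frac1m\mathbb E\log\det(I+\rho BB^*)-\log\rho-k_m(\log|z|^2)\le80\,m^{5/2}\rho^{-1/(10\sqrt m)}.$$

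**Proof.** We have $\det B=z^m-\xi_1\cdots\xi_m$. Given the moduli of the $\xi_i$, the phase of their product is uniform. By (4), $\frac1m\mathbb E\log|\det B|^2=k_m(\log|z|^2)$.

The quantity to bound is therefore $\frac1m\mathbb E\log\det(I+(\rho BB^*)^{-1})$. It is nonnegative. By (3), it is at most
$$\frac2\alpha\,\rho^{-\alpha/2}\,\mathbb E\|B^{-1}\|^\alpha,\qquad\alpha=\frac1{5\sqrt m}.$$

Let $Y=\max_{k\le m}|\sum_{i\le k}\log|\xi_i||$, and let $\chi^m=\xi_1\cdots\xi_m$. Then $|\chi|\ge e^{-Y}$. Let $S$ be diagonal with $S_{kk}=\xi_1\cdots\xi_k/\chi^k$. We have
$$B=S(zI-\chi\Pi)S^{-1},\qquad\|S\|\,\|S^{-1}\|\le e^{4Y}.$$
The matrix $\chi\Pi$ is normal, and its eigenvalues $\chi_1,\dots,\chi_m$ are the $m$-th roots of $\xi_1\cdots\xi_m$. Hence $\|B^{-1}\|^\alpha\le e^{4\alpha Y}\sum_l|z-\chi_l|^{-\alpha}$. Averaging over the phase and using (3) gives
$$\mathbb E\|B^{-1}\|^\alpha\le2m\,\mathbb Ee^{Y/\sqrt m}.$$
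Finally, $Y=\max_{k\le m}|kZ_k/2|$. Bounding the maximum of the exponentials by their sum, Lemma 2(i) gives $\mathbb Ee^{Y/\sqrt m}\le2me^{1/2}\le4m$. ∎

We write $|\nu|$ for the mass of a measure $\nu$.

**Lemma 4.** *Let $\beta\ge1/2$. Let $\nu_0,\dots,\nu_J$ be nonnegative measures on $\mathbb R$ with finite first moments, such that*
$$\sum_j|\nu_j|\le50,\qquad\sum_j\sqrt{m_j}\,|\nu_j|\le200L^2.\tag{8}$$
*Put $\psi(u)=\sum_j\int k_{m_j}(u-x)\,\nu_j(dx)$. There is a Rayleigh channel of diversity at most $d$ such that, with probability at least $1-2e^{-L}$,*
$$X=\beta+aW-a\log(1+s/D)+\eta\,\psi(u)+O(e^{-L}).\tag{9}$$

**Proof.** For $x\in\mathbb R\cup\{+\infty\}$, a unitary matrix $U$ on $\mathbb C^D$, and $\Lambda\ge101L\sqrt m$, consider
$$H=e^{\Lambda/2}\Big(\sqrt{D/\eta}\ e^{-x/2}g_0\,I-\varrho_D\operatorname{diag}\big((Ug')_1,\dots,(Ug')_m\big)\Pi\Big).$$
This matrix is linear in $g$.

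Fix $g$ with $|g'|^2\ge e^{-L}$, an event of probability at least $1-e^{-L}$. Average over a Haar distributed $U$, and apply Lemma 3 with $\rho=e^\Lambda|g'|^2\ge e^{100L\sqrt m}$ and $|z|^2=e^{u-x}$. This gives
$$\frac1m\mathbb E_U\log\det(I+HH^*)=\Lambda+\log|g'|^2+k_m(u-x)+O(e^{-L}).$$
Moreover,
$$\log|g'|^2=\mathbb E\log|g|^2+W-\log(1+s/D),\qquad \mathbb E\log|g|^2\le L.$$

For each $j$, take $m=m_j$ and $\Lambda=101L\sqrt{m_j}$, and integrate against $\eta\,\nu_j(dx)$. Add one more term, with $m=2$ and $x=+\infty$, whose weight brings the total weight to $a$. The sum has the form (9), except for its constant term.

With the smallest allowed $\Lambda$ in the last term, this constant is at most $O(\eta L^3)$ by (8). It is thus at most $1/2$ if $\eta_0$ is small. Increase $\Lambda$ in the last term until the constant equals $\beta$.

It remains to obtain a finite sum. Replace each integral over $(x,U)$ by an empirical average over independent samples. By the law of large numbers and Fubini's theorem, there is a fixed sequence of samples for which these averages converge for almost every $g$. Hence some finite sum of the form (2) has error at most $e^{-L}$ with probability at least $1-e^{-L}$. ∎

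#### Step 3: a variable with flat throughput

We want the success probability at rate $r$ to be $1/r$. The term $aW$ in (9) is imposed on us, so we correct for it in advance. Define
$$\Psi(r)=\int_0^L\frac{e^{-\lambda r}}{\mathbb Ee^{\lambda aW}}\,d\lambda.$$
This is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Put
$$\Phi(s)=\Psi^{-1}\big((1+s/D)^{-D}\big),\qquad X^\circ=\Phi(s)+aW.$$

We first expand $\Phi$ around 0. The function $\Psi$ is entire. For $|r-1|\le1/2$, Lemma 2(i) gives
$$|\Psi(r)-1/r|\le2e^{-L/2}+\int_0^\infty2a^2\lambda^2e^{-\lambda/2}d\lambda=O(\eta^2).$$
For complex $|s|\le1/10$, we have $|(1+s/D)^{-D}-1|\le1/8$. On the circle $|r-1|=1/2$, we have $|1/r-1|\ge1/3$. By Rouché's theorem, the equation $\Psi(r)=(1+s/D)^{-D}$ has exactly one root inside this circle.

So $\Phi$ extends holomorphically to $|s|\le1/10$, where it equals $(1+s/D)^D+O(\eta^2)$. Cauchy's estimates give an expansion with real coefficients,
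$$\Phi(s)+a\log(1+s/D)=\sum_{n\ge0}\beta_ns^n,\tag{10}$$
with $\beta_0=1+O(\eta^2)$, $\beta_1=1+O(\eta)$ and $|\beta_n|\le2\cdot10^n$. They also give $\Phi'=1+O(\eta)$ on $[0,\eta e^2]$.

Next, $(1+s/D)^{-D}$ is uniform on $(0,1)$ and independent of $W$. Therefore
$$\mathbb P[X^\circ\ge r]=\mathbb E\min\{1,\Psi(r-aW)\},\qquad\mathbb E\,\Psi(r-aW)=\frac{1-e^{-Lr}}r.$$
Let $r\ge\beta_0+\eta/2$, so that $r\ge1$. Since $\Psi(\beta_0)=1$, the minimum matters only when $W>1/200$. Its effect is at most $L\,\mathbb E[e^{LaW}\mathbf 1\{W>1/200\}]$. This is $O(e^{-L})$ by the Cauchy–Schwarz inequality and Lemma 2(i), because $d\ge8L^2$. Hence
$$\mathbb P[X^\circ\ge r]=\frac1r+O(e^{-L})\qquad\text{for }r\ge\beta_0+\eta/2.\tag{11}$$

#### Step 4: the flat channel

Let $\nu$ be the measure on $(-\infty,3]$ with density
$$\sum_{n=1}^L\frac{\beta_n\,\eta^{n-1}n^2e^{nx}}{\mathbb Ee^{-nZ_{m_0}}}.$$
The denominators are at least 1. The first term is $(1+O(L^{-2}))e^x$, and the others add up to $O(\eta)e^x$. So the density lies between $e^x/2$ and $2e^x$, and $|\nu|\le41$.

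Since $\int_{\mathbb R}(v-x)_+n^2e^{nx}dx=e^{nv}$, we have
$$\int_{\mathbb R}k_{m_0}(u-x)\,n^2e^{nx}dx=e^{nu}\,\mathbb Ee^{-nZ_{m_0}}.$$
For $u\le2$ and $n\le L$, the part $x>3$ of this integral is at most
$$e^{2n}\,\mathbb E\big[e^{-nZ_{m_0}}\mathbf 1\{Z_{m_0}<-1\}\big]\le e^{2n-L}\,\mathbb Ee^{-(n+L)Z_{m_0}}\le e^{2n+1-L}.$$
We sum these errors, and the terms $n>L$ of (10), using $|\beta_n|\le2\cdot10^n$. With $s=\eta e^u$, we obtain
$$\beta_0-a\log(1+s/D)+\eta\int k_{m_0}(u-x)\,\nu(dx)=\Phi(s)+O(e^{-L})\qquad(u\le2).\tag{12}$$

Let $X^{(0)}$ be the channel given by Lemma 4 for $\beta=\beta_0$, $\nu_0=\nu$ and $\nu_1=\dots=\nu_J=0$.

#### Step 5: channels with one bump

For $1\le i\le N$, let $x_i=4\delta(i-1)\in[0,1]$. Fix $i$ and start from the measures of Step 4. We move mass to the higher levels without changing $\psi$.

Let $I_j=[x_i-2^{-j},x_i+2^{-j}]$ and $p_j=\frac16(1-L^{-2})^j$. Suppose that $j<J$ and that $\nu_j$ has density at least $p_j$ on $I_j$. This holds for $j=0$.

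Remove the measure $p_j\mathbf 1_{I_j}dx$ from $\nu_j$. Let $\nu_{j+1}$ be the convolution of the removed measure with the law of the variable $V$ of Lemma 2(ii), for $m=m_j$. The function $\psi$ is unchanged, because
$$k_{m_j}(u-x)=\mathbb E\,k_{m_{j+1}}(u-x-V).$$
By Chebyshev's inequality, $\mathbb P[|V|>2^{-j-1}]\le8/m_0=L^{-2}$. So $\nu_{j+1}$ has density at least $p_{j+1}$ on $I_{j+1}$, and we can continue.

At the end, $\nu_J$ has density at least $1/12$ on $I_J=[x_i-\delta,x_i+\delta]$. The total mass is still at most 41. For $j\ge1$, we have $|\nu_j|\le2^{2-j}/6$, so $\sqrt{m_j}|\nu_j|\le2L$. Thus (8) holds.

Now remove from $\nu_J$ the constant density $4h/(\eta\delta^2)\le1/12$ on $I_J$, and put half of the removed mass at each endpoint of $I_J$. We use the identity
$$\delta(v+\delta)_++\delta(v-\delta)_+-\int_{-\delta}^{\delta}(v-x)_+dx=\tfrac12(\delta^2-v^2)_+.$$
It shows that $\eta\psi(u)$ increases by
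$$b_i(u)=2h\,\mathbb E\Big(1-\frac{(u-x_i-Z_{m_J})^2}{\delta^2}\Big)_+.$$
Since $m_J\delta^2=8L^2$, Lemma 2(i) gives
$$0\le b_i\le2h,\qquad b_i(u)\ge h\ \text{ if }|u-x_i|\le\delta/2,\qquad b_i(u)\le e^{-L}\ \text{ if }|u-x_i|\ge2\delta.\tag{13}$$

Let $X^{(i)}$ be the channel given by Lemma 4 for these measures and $\beta=\beta_0$. Put $b_0=0$.

#### Step 6: success probabilities

The rates are $r_k=\Phi(\eta e^{x_k})$, $1\le k\le N$. By Step 3, $r_k=1+\eta e^{x_k}+O(\eta^2)$.

Fix $0\le i\le N$ and $1\le k\le N$. Outside an event of probability $O(e^{-L})$, (9) holds, $s\le2L$, and $a|W|\le\eta\delta/8$. The last bound uses Lemma 2(i) and $d\delta^2\ge8L^2$. Assume these three properties, and consider three ranges of $u$.

- If $|u-x_k|\le\delta/2$, then $X^{(i)}=X^\circ+b_i(u)+O(e^{-L})$ by (9) and (12). By (13), $b_i(u)$ lies in $[h,2h]$ when $k=i$, and is at most $e^{-L}$ otherwise.
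- If $|u-x_k|>\delta/2$ and $u\le2$, the same identity holds. Now $|\Phi(s)-r_k|\ge\eta\delta/4$, so $|X^\circ-r_k|\ge\eta\delta/8>4h$. Hence $X^{(i)}$ and $X^\circ$ lie on the same side of $r_k$.
- If $u>2$, we use that $\psi$ and $\Phi$ are nondecreasing, and that $a\log(1+s/D)\le25\eta/L$. Both $X^{(i)}$ and $X^\circ$ are then at least $\Phi(\eta e^2)-\eta>r_k+\eta$.

Let $\theta_k^{(i)}=\mathbb P[X^{(i)}\ge r_k]$. Combining the three cases with (11), we find that $\theta^{(i)}_k=1/r_k+O(e^{-L})$ for $k\ne i$. For $k=i$, it lies between $1/(r_i-h)$ and $1/(r_i-2h)$, up to $O(e^{-L})$. In particular,
$$h/2\le\theta_i^{(i)}-1/r_i\le3h.\tag{14}$$

#### Step 7: change of measure

In instance $(c,i)$, channel $c$ is $X^{(i)}$ and all other channels are $X^{(0)}$. By Step 6, the pair $(c,r_i)$ is optimal, and every other pair is worse by at least $h/4$.

Let $t_{ci}$ be the number of slots in which $(c,r_i)$ is selected. Let $\mathbb E_0$ refer to the bandit in which every pair $(c,r_k)$ succeeds with probability exactly $1/r_k$. This bandit serves only as a reference, and need not come from a fading model.

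In instance $(c,i)$, replace the success probabilities of all suboptimal pairs by their reference values. This changes the law of the history by $O(Te^{-L})$ in total variation.

For the remaining pair, $\theta=\theta_i^{(i)}$ satisfies $\theta(1-\theta)\ge\eta/8$. By (14), the Kullback–Leibler divergence of the Bernoulli law of mean $1/r_i$ with respect to that of mean $\theta$ is at most
$$\frac{(3h)^2}{\theta(1-\theta)}\le\frac{72h^2}\eta.$$
The chain rule and Pinsker's inequality give
$$\frac{\mathbb E_{ci}[t_{ci}]}T\le\frac{\mathbb E_0[t_{ci}]}T+\sqrt{\frac{36h^2\,\mathbb E_0[t_{ci}]}\eta}+O(Te^{-L}).$$
Average over the $CN\ge2$ instances, using $\sum_{c,i}t_{ci}=T$ and the concavity of the square root. The average of the right side is at most
$$\frac12+\frac{6\sqrt\eta}{3072}+O(Te^{-L})\le\frac34.$$

On some instance, the regret is therefore at least $hT/16$. Halving all rates and weights puts the rates in $(0,1]$, and leaves regret at least $hT/32$. This is a constant multiple of $L^{-3}\sqrt{CNT}$. ∎

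### Proof of Theorem 3

Since $F_c$ is nondecreasing,
$$\mu_c(r')\ge\mu_c(r)-(r-r')\qquad\text{for }r'\le r.\tag{15}$$
So thinning lowers the best throughput by at most $1/T$. It leaves at most $T$ rates.

Step 2 of the algorithm uses at most $Cn_0\lceil\log_2(T+1)\rceil=O(\sqrt{CT}\log T)$ slots. Each slot costs at most 1. If the horizon is reached during this step, we are done.

The probability of losing some packet whose loss probability is below $T^{-3}$ is at most $T^{-2}$. A pair whose loss probability exceeds $2\log T/n_0$ passes its test with probability at most $T^{-2}$, and at most $T$ tests are run. So, except with probability $2/T$, the non-fictitious rates found in Step 2 satisfy
$$F_c(r_c^+)\ge T^{-3},\qquad F_c(r_c^-)\le\frac{2\log T}{n_0}\qquad\text{for all }c.$$
The exceptional event contributes at most 2 to the regret. We condition on an outcome of Step 2 outside it.

Two groups of rates are neither $r_c^\pm$ nor in a cell.

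- A rate $r<r_c^-$ has $\mu_c(r)\le r_c^-\le\mu_c(r_c^-)+2\log T/n_0$.
- A rate $r\in(r_c^+,r_c^++1/T)$ has $\mu_c(r)\le\mu_c(r_c^+)+1/T$, by (15).

Discarding them costs $O(\sqrt{CT}\log T)$ over the horizon.

Each cell of the algorithm is contained in an $n$-cell for the anchor $r_c^+$. On each channel, $O(n\log T)$ cells meet $(0,1]$. The number of arms is at most $CT\le T^2$.

*(i)* By Proposition 3, on each cell $\mu_c$ is within $T^{-3}$ of a polynomial of degree at most $q$. The features span a space of dimension
$$p=O(Cnq\log T)=O(C\sqrt d\log^3T),$$
and also $p\le T^2$. Phased elimination has regret
$$O\big(\sqrt{pT\log T}+T^{-2}\sqrt p\log T\big)=O\big(d^{1/4}\sqrt{CT}\log^2T\big).$$

*(ii)* By Proposition 2, keeping only the extreme rates of each cell lowers the best throughput by $O(\log^2T/n^2)$. There are $O(Cn\log T)$ arms. The remaining regret is
$$O\Big(\sqrt{CnT}\log T+\frac{T\log^2T}{n^2}\Big)=O\big(C^{2/5}T^{3/5}\log^2T\big).\qquad∎$$
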